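# A Short Proof of the Strong Optimality of the Normalized ML Code

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Rissanen's theorem that no code can improve essentially on the normalized maximum likelihood (*NML*) code, in the mean given the maximum likelihood estimate, except for estimates in a set of vanishing volume. The proof applies Shannon's inequality once, to the maximized likelihood normalized over the exceptional set. It needs no channel capacity argument, extremal prior, or mixture code. It also determines how large the exceptional sets can be, and exactly when their volume must vanish.

**Index Terms** - minmax regret, normalized maximum likelihood, strong converse, universal coding

## 1 Introduction

Our subject is the strong optimality theorem of Rissanen, [6, Theorem 3]. Let $\{f(x^n;\theta):\theta\in\Omega\}$ be a parametric class with the maximum likelihood estimate $\hat\theta(x^n)$. The regret of a code $q$ is

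$$\ln\frac{f(x^n;\hat\theta(x^n))}{q(x^n)}. \tag{1}$$

Its worst case value is minimized by the *NML* code, [7], whose regret is a constant $\ln C_n$. Rissanen's theorem says that the worst case is typical: for any code, the mean of (1) given $\hat\theta(x^n)=\theta$ exceeds $(1-\epsilon)\ln C_n$ for all $\theta$ outside a set of vanishing volume.

Bounds of this kind for the mean redundancy go back to [5], and a bound for most individual sequences is given in [9]. The proof in [6] adapts that of the strong redundancy-capacity theorem of Merhav and Feder, [4]. The same authors later treated mixture codes with arbitrary priors by a shorter argument, [3]. We compare our proof with both in Section 3.

The idea is to pose the ordinary minmax problem on the exceptional set itself. On any set $B$ of estimates the minmax mean regret is $\ln C_n(B)$, where $C_n(B)$ is the part of the normalizing integral $C_n$ contributed by $B$. A code with mean regret at most $(1-\epsilon)\ln C_n$ throughout $B$ therefore forces

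$$C_n(B)\le C_n^{1-\epsilon}. \tag{2}$$

Since $C_n(\cdot)$ is a measure of total mass $C_n$, this already says that $B$ is small.

Sections 2 and 3 contain the complete proof, and Section 4 shows that the bound is sharp. No theorem of the papers cited is used in the proof.

## 2 A MinMax Problem for Subsets

We use the setting of [6], writing $x$ for $x^n$ and omitting the structure index. Let $\Omega\subseteq\mathbb R^k$. All sets and functions are measurable, and $|B|$ denotes volume. Put $F(x)=f(x;\hat\theta(x))$ if $\hat\theta(x)\in\Omega$, and $F(x)=0$ otherwise. The *NML* density is $F/C_n$, where $C_n=\int F\,dx$ is taken to be finite and positive. A *code* is any function $q\ge0$ with $\int q\,dx\le1$.

Suppose $X$ has the density $f(\cdot\,;\theta)$. Let $p(\theta)>0$ be the density of $\hat\theta(X)$ at the point $\theta$, and let $E_\theta$ be the conditional mean given $\hat\theta(X)=\theta$. Both depend on $n$. This conditional distribution is the 'benevolent' model $g(\cdot\,;\theta)$ of [6]. By these definitions $F$ is the product of the conditional density and $p$. That is, for $B\subseteq\Omega$ and $\phi\ge0$,

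$$\int_{\hat\theta(x)\in B}F(x)\phi(x)\,dx=\int_B p(\theta)\,E_\theta\phi(X)\,d\theta. \tag{3}$$

Appendix A spells out the meaning of the conditional densities. Taking $\phi=1$, we write

$$C_n(B)=\int_{\hat\theta(x)\in B}F(x)\,dx=\int_Bp(\theta)\,d\theta, \tag{4}$$

so that $C_n(\Omega)=C_n$. The mean regret of a code $q$ at $\theta$ is

$$R_q(\theta)=E_\theta\ln\frac{F(X)}{q(X)}. \tag{5}$$

The negative part of $F\ln(F/q)$ is at most $q$, and hence integrable. Thus (3) holds also for $\phi=\ln(F/q)$, and $R_q(\theta)$ is defined in $(-\infty,\infty]$ for almost all $\theta$. At the remaining points we put $R_q(\theta)=-\infty$, so that they count as exceptional.

For discrete data the integrals are sums, $\Omega$ is the set of values of the estimate, and $|B|$ is the number of points in $B$. Theorems 1 and 2 and their proofs cover both cases.

**Theorem 1** *For every $B\subseteq\Omega$ with $C_n(B)>0$,*

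$$\min_q\,\sup_{\theta\in B}R_q(\theta)=\ln C_n(B). \tag{6}$$

**Proof:** Let $g(x)=F(x)/C_n(B)$ if $\hat\theta(x)\in B$, and $g(x)=0$ otherwise. This is a density by (4). Every code $q$ satisfies Shannon's inequality $E_g\ln(g/q)\ge E_g(1-q/g)\ge0$. Hence, by (3) and (4),

$$\ln C_n(B)\;\le\;E_g\ln\frac{F(X)}{q(X)}\;=\;\frac1{C_n(B)}\int_Bp(\theta)R_q(\theta)\,d\theta\;\le\;\sup_{\theta\in B}R_q(\theta). \tag{7}$$

For $q=g$ we have $R_q=\ln C_n(B)$ throughout $B$. ∎

The case $B=\Omega$ is the minmax statement of [6, Theorem 2]. In that case the first inequality in (7) also gives [6, Theorem 1]: against data drawn from $F/C_n$ every code has mean regret at least $\ln C_n$, which is the constant regret of the *NML* code.

## 3 The Strong Bound

The following is Theorem 3 of [6], with an explicit bound valid for every $n$.

**Theorem 2** *Suppose that, for a constant $K$ independent of $n$,*

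$$\frac{\inf_{\theta\in\Omega}p(\theta)}{\sup_{\theta\in\Omega}p(\theta)}\ge K>0. \tag{8}$$

*Then for every code $q$ and every $\epsilon>0$ the exceptional set*

$$B_n(q,\epsilon)=\{\theta\in\Omega: R_q(\theta)\le(1-\epsilon)\ln C_n\}$$

*satisfies*

$$\frac{|B_n(q,\epsilon)|}{|\Omega|}\le\frac{C_n^{-\epsilon}}{K}. \tag{9}$$

*In particular, if $C_n\to\infty$, its volume (in the discrete case, its relative size) tends to zero, uniformly in $q$.*

Here $0<|\Omega|<\infty$, by (8) and $0<\int_\Omega p=C_n<\infty$.

**Proof:** Let $B=B_n(q,\epsilon)$. Either $C_n(B)=0$, or (7) gives $\ln C_n(B)\le(1-\epsilon)\ln C_n$. In both cases (2) holds. Therefore

$$K\,\frac{|B|}{|\Omega|}\;\le\;\frac{|B|\inf p}{|\Omega|\sup p}\;\le\;\frac{C_n(B)}{C_n}\;\le\;C_n^{-\epsilon}.\qquad ∎$$

**Discussion.** The proof in [6] works with the prior $\bar w=p/C_n$, and it has six steps:

1. Show that $\bar w$ maximizes a functional analogous to mutual information.
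2. Split the maximum into a term for $B$, a term for its complement, and the binary entropy of $\bar w(B)$.
3. Bound the term for $B$ by Shannon's inequality.
4. Bound the term for the complement by Step 1.
5. Solve the resulting entropy inequality, which yields $\bar w(B)\le eC_n^{-\epsilon}$.
6. Convert prior probability to volume.

Steps 3 and 6 appear in our proof too, and they are due to [4] and [6]. Our observation is that the integral bounded in Step 3, the left hand side of [6, (32)], is *exactly* $\ln C_n(B)$. This makes the other four steps unnecessary and removes the factor $e$. Those steps have a purpose in [4], where the sources overlap and the capacity of a subclass is in general not the logarithm of a measure. Here the sources lie on disjoint level sets of $\hat\theta$, and their contributions simply add.

The closest alternative is the argument of Feder and Merhav in [3]. It shows that, for any prior, the sources on which a code beats the mixture code by $\lambda$ in the mean have prior probability at most $e^{-\lambda}$. We have not seen it applied to Theorem 2, but it too gives (2) once $F/C_n$ is identified as the $\bar w$-mixture of the conditional distributions. We therefore do not claim the removal of $e$ as new. That route exponentiates a difference of mean code lengths, and then uses Markov's inequality across the sources and Jensen's inequality within each of them. The saving over it is smaller than the saving over [6]: (7) needs only the coding inequality for a single source, and that source is also the code which attains the bound.

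Inequality (2) does not depend on (8), and it remains useful when (8) fails.

**Example:** In the Bernoulli class, $E_{m/n}$ is the average over the strings with $m$ ones, and

$$p(m/n)=\binom nm\Big(\frac mn\Big)^m\Big(1-\frac mn\Big)^{n-m}.$$

We have $p(0)=p(1)=1$. For $0<m<n$, by [2, Lemma 17.5.1],

$$\sqrt{\frac{n}{8m(n-m)}}\le p(m/n)\le\sqrt{\frac{n}{\pi m(n-m)}}.$$

Thus (8) fails for the full class, but $p\ge1/\sqrt{2n}$ and $C_n=O(\sqrt n)$. For $0<\epsilon<1$, (2) shows that at most $\sqrt{2n}\,C_n^{1-\epsilon}=O(n^{1-\epsilon/2})$ of the $n+1$ values of the estimate are exceptional.

## 4 Complexity and Exceptional Sets

We now ask how large an exceptional set can be. Consider the continuous case with $|\Omega|<\infty$, and do not assume (8). For fixed $\epsilon>0$ put

$$V_n=\sup_q|B_n(q,\epsilon)|,\qquad S_n(M)=\{\theta\in\Omega:p(\theta)\le MC_n^{1-\epsilon}\}.$$

**Theorem 3** *We have*

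$$V_n=\sup\{|B|:B\subseteq\Omega,\ C_n(B)\le C_n^{1-\epsilon}\}. \tag{10}$$

*Moreover, $V_n\to0$ if and only if $|S_n(M)|\to0$ for every $M>0$.*

**Proof:** Every exceptional set satisfies (2). Conversely, a set $B$ of positive volume that satisfies (2) is contained in the exceptional set of the code attaining (6). This proves (10).

If $B$ satisfies (2), then $|B\setminus S_n(M)|\le1/M$ by (4). On the other hand, every subset of $S_n(M)$ of volume at most $1/M$ satisfies (2). Hence

$$\min\{|S_n(M)|,\,1/M\}\le V_n\le|S_n(M)|+1/M.$$

The left inequality gives necessity. The right one gives sufficiency, on letting first $n$ and then $M$ tend to infinity. ∎

**Example:** Take independent normal observations with mean $\theta$ and unit variance. Let $\hat\theta$ be the sample mean and $\Omega$ a bounded interval. Then $p(\theta)=\sqrt{n/2\pi}$, so that (8) holds with $K=1$ and $C_n(B)/C_n=|B|/|\Omega|$. By (10), $V_n=|\Omega|C_n^{-\epsilon}$ whenever $C_n\ge1$. The bound (9) therefore cannot be improved.

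Theorem 1 also has a direct coding interpretation. The largest saving over the *NML* code that can be guaranteed in the mean throughout $B$ is

$$\ln C_n-\ln C_n(B)=\ln\frac1{\bar w(B)}.$$

This is the ideal code length, under the *NML* model, of the statement that the estimate lies in $B$. A code can save that amount by taking the statement for granted, and it can save no more.

### Appendix A.

We explain the notation behind (3), which is the integrated form of the defining formulas [6, (18), (20)]. A conditional density on a level set $\{x:\hat\theta(x)=t\}$ refers to a measurable family of measures $\mu_t$, carried by these sets, such that

$$\int_{\hat\theta(x)\in\Omega}\psi(x)\,dx=\int_\Omega\Big(\int\psi\,d\mu_t\Big)dt\qquad\text{for all }\psi\ge0. \tag{11}$$

For discrete data $\mu_t$ is counting measure, and (11) merely groups the terms of a sum, as in [1]. For a Lipschitz estimate on $\mathbb R^n$ with almost everywhere positive Jacobian, $\mu_t$ is surface measure divided by the Jacobian; see [8]. The particular form of $\mu_t$ plays no role in our proofs.

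By (11), the density of $\hat\theta(X)$ at $t$ under $f(\cdot\,;\theta)$ is $\int f(x;\theta)\,d\mu_t$. On the level set $t=\theta$ we have $f(x;\theta)=F(x)$, so the definitions in Section 2 read

$$p(\theta)=\int F\,d\mu_\theta,\qquad E_\theta\phi(X)=\frac1{p(\theta)}\int F\phi\,d\mu_\theta.$$

Equation (3) is then (11) for the function $\psi$ that equals $F\phi$ when $\hat\theta(x)\in B$ and zero otherwise.
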